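\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\Mh}{\mathcal M_h}

\begin{document}

\title{\Large Beyond first order in the numerical analysis of optimal distributed control problems governed by an elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the error of piecewise linear finite elements for a family of distributed optimal control problems governed by an obstacle problem with mixed boundary conditions, in two and three dimensions. The meshes are quasi-uniform, and no discrete maximum principle is used. We assume that the linear problem has $H^{1+s}$ regularity with $1/2<s\le1$ and that the optimal coincidence set stays away from the boundary. If this set is the closure of a Lipschitz open set, all discrete optimal controls converge in $L^2$ with order $\min\{3/2,2s\}$. Earlier estimates stop at order one. If $s=1$ and the free boundary is of class $C^{2,1/2}$, the order $3/2$ cannot be improved in general. In that case a computable discrete coincidence set converges in measure with order one, and the discrete state, set to zero on that set, converges in $L^2$ with order two. We prove that all these hypotheses hold on every smooth domain when the Robin or Dirichlet condition is imposed on the whole boundary and the control cost is small.
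\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain whose boundary is split into disjoint parts $\Gamma_1$ and $\Gamma_2$, with $meas(\Gamma_1)>0$. Given a source $f$, a flux $q\in L^2(\Gamma_2)$, a constant temperature $b>0$ and a heat transfer coefficient $\alpha\in(0,\infty]$, consider the free boundary system of \cite{BT,OT}:
\[
u\ge0,\quad -\Delta u-f\ge0,\quad u(-\Delta u-f)=0\quad\text{in }\Omega,
\]
\[
-\partial_nu=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\partial_nu=q\ \text{ on }\Gamma_2 .
\]
The value $\alpha=\infty$ stands for the condition $u=b$ on $\Gamma_1$.

Put $V=H^1(\Omega)$, $H=L^2(\Omega)$ and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. The product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_S$ is the norm of $L^2(S)$. For $\alpha<\infty$ let $V_0=V$ and
\[
a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv,\qquad L(v)=\alpha\int_{\Gamma_1}bv-\int_{\Gamma_2}qv .
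\]
For $\alpha=\infty$ omit the integrals over $\Gamma_1$ and let $V_0=\{v\in V:v=0\text{ on }\Gamma_1\}$. With $K=\{v\in b+V_0:v\ge0\}$, the state $u_f\in K$ is defined by
\begin{equation}\label{S}
a_\alpha(u_f,v-u_f)\ge(f,v-u_f)+L(v-u_f)\qquad\forall v\in K .
\end{equation}

\noindent Problem $(P_\alpha)$: for a given $M>0$, minimize over $f\in H$ the cost
\[
J(f)=\tfrac12\|u_f\|^2+\tfrac M2\|f\|^2 .
\]

The map $f\mapsto u_f$ is pointwise convex, so there is exactly one optimal control \cite{Mi,BT}. We call it $g$ and write
\[
u=u_g,\quad \Lambda=\{u=0\},\quad \Omega^+=\{u>0\},\quad \F=\partial\Lambda,\quad d=\operatorname{dist}(\cdot,\Lambda).
\]

Olguin and Tarzia \cite{OT} discretized \eqref{S} by linear elements and proved that the discrete optimal controls converge, without a rate. Convexity of the discrete state map, which would give uniqueness, is left there as an open problem. For optimal control of the obstacle problem, Meyer and Thoma \cite{MT} obtained almost first order, using a discrete maximum principle and a quadratic growth condition. A test for global optimality of a discrete stationary point is given in \cite{ADH}.

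Problem $(P_\alpha)$ is closely related to the linear control problem with the state constraint $u\ge0$; see \cite{CW} for this reduction. For that problem too the known estimates stop at first order: see \cite{DH}, the bound $h|\log h|$ of \cite{CMV}, and the survey \cite{Br}. These estimates give the state no better order than the control. Even for the obstacle problem itself, the usual duality argument is known to fail in general \cite{CM}.

Our purpose is to go past first order. We show that the decay of $g$ at the coincidence set governs the error. Under the hypotheses (H1), (H2) of Section 2,
\[
\|g\|_{\{d<t\}}\le Ct^\gamma\ \ (0<\gamma<2)\quad\Longrightarrow\quad\|g-g_h\|\le C(h^\gamma+h^{2s})
\]
for every discrete optimal control $g_h$, where $h^{2s}$ is the error of the linear problem. One has $\gamma=3/2$ when $\Lambda$ is the closure of a Lipschitz open set. The estimate also covers the standard discretization of the state constrained problem. It requires neither angle conditions on the mesh nor strict complementarity. In fact the multiplier of \eqref{S} vanishes identically at the optimum.

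Section 2 contains the two tools. One is a nonnegative finite element approximation of $u$ whose control is close to $g$. The other is a pointwise bound for the discrete multiplier, which takes the place of the maximum principle. In Section 3 we prove the estimate for the controls. For $s=1$ and a $C^{2,1/2}$ free boundary we then obtain order two for the truncated state and order one for the coincidence set. Finally, we verify all the hypotheses when $\Omega$ is smooth, $\Gamma_2=\emptyset$ and $M$ is small.

\section{Properties of the problem $(P_\alpha)$ and of its discretization}

Let $y_f\in b+V_0$ solve the linear problem $a_\alpha(y_f,v)=(f,v)+L(v)$ for all $v\in V_0$, and write $y_f=y_0+Tf$. We assume:
\begin{itemize}
\item[(H1)] For some $s\in(1/2,1]$, $y_0\in H^{1+s}(\Omega)$ and $T:H\to H^{1+s}(\Omega)$ is bounded.
\item[(H2)] $\Lambda\neq\emptyset$, and $u$ is bounded below by a positive constant near $\partial\Omega$.
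\end{itemize}
Hypothesis (H1) holds with $s=1$ if $\Omega$ is smooth and $\Gamma_2=\emptyset$. It holds for every $s<1$ on a convex polygon if $\alpha<\infty$, $\Gamma_1$ is a finite union of segments and $q$ is piecewise smooth. The data, including $\alpha$ and $M$, are fixed. Constants $c,C$ do not depend on $h$, which is always taken small.

\subsection{The continuous problem}

\begin{lemma}\label{Lopt}
We have $u=y_g$. The function $p=-Mg$ is nonnegative, vanishes a.e.\ on $\Lambda$ and belongs to $V_0\cap L^\infty(\Omega)$. There is a measure $\mu\ge0$ in $V^*$, supported in $\Lambda$, with
\begin{equation}\label{adj}
a_\alpha(p,v)=(u,v)-\langle\mu,v\rangle\qquad\forall v\in V_0 .
\end{equation}
For $x\in\Lambda$ and small $t$, put $\kappa(x,t)=t^{-n/2}\|p\|_{B_{4t}(x)}$. Then, on $B=B_t(x)$,
\begin{equation}\label{loc}
t^{-2}\sup_Bu+\sup_Bp+t^{-n/2}\big(\|D^2u\|_B+t^{-1}\|\nabla u\|_B+t\|\nabla p\|_B\big)+t^{2-n}\mu(B)\le C\kappa(x,t).
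\end{equation}
\end{lemma}

\begin{proof}
If $u_f$ is bounded away from zero near $\partial\Omega$, interior regularity for the obstacle problem \cite[Ch.~IV]{KS} gives
\begin{equation}\label{LS}
u_f=y_{f\chi_{\{u_f>0\}}} .
\end{equation}
So $g\chi_{\Omega^+}$ has the same state as $g$. By optimality, $g=0$ on $\Lambda$ and $u=y_g$. The state is nonnegative and increases with the control, so optimality also gives $g\le0$.

If $u+Tf\ge0$, then $u+tTf$ is the state of $g+tf$ for $0\le t\le1$. Hence $(u,Tf)-(p,f)\ge0$, with equality if $Tf$ vanishes near $\Lambda$. Thus $\mu=u+\Delta p$ is a nonnegative measure supported in $\Lambda$, and $\eta p\in T(H)$ if the cut-off function $\eta$ vanishes near $\Lambda$ and equals one near $\partial\Omega$. Since $p\ge0$ and $\Delta p\ge-u$, $p$ is locally bounded and locally in $H^1$. This proves \eqref{adj}.

Finally $u\ge0$, $u(x)=0$ and $M\Delta u=p$. Harnack's inequality with right-hand side in $L^2$ gives $\sup_{B_{2t}(x)}u\le Ct^2\kappa$. The rest of \eqref{loc} follows from interior $H^2$ estimates for $u$ and from the local bounds for the nonnegative subsolution $p$ \cite[Ch.~8]{GT}.
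\end{proof}

Fix a small $d_0>0$ and a Whitney covering of $\{0<d<d_0\}$ by balls $B_j$, $j\ge1$. The ball $B_j$ has radius $r_j$ and its center is at distance $20r_j\le d_0$ from $\Lambda$. At most $N$ of the balls $6B_j$ overlap. Take a partition of unity $1=\eta_0+\sum_{j\ge1}\eta_j$ on $\Omega^+$, where $\eta_0$ vanishes near $\Lambda$, $\eta_j\in C_c^\infty(B_j)$ and $|D^k\eta_j|\le Cr_j^{-k}$.

Let $z_j\in\Lambda$ be a point nearest to the center of $B_j$, and put $\kappa_j=\kappa(z_j,30r_j)$. In $\Omega^+$ we have $M\Delta u=p$ and $-\Delta p=u$. Interior estimates and \eqref{loc} give
\begin{equation}\label{kap}
|D^2(\eta_ju)|+r_j^2|D^2(\eta_jp)|\le C\kappa_j,\qquad \sum_{t\le r_j<2t}r_j^n\kappa_j^2\le C\|p\|^2_{\{d<Ct\}} .
\end{equation}

\subsection{The discrete problem}

Let $\tau_h$ be a quasi-uniform family of conforming simplicial partitions of $\Omega$, with largest diameter $h$. Let $V_h$ be the continuous piecewise linear functions, with nodes $x_i$, basis $\phi_i$ and interpolation operator $I_h$. If $\Omega$ is curved, the elements that meet $\partial\Omega$ are exact curved elements \cite{Be}, on which functions are linear in reference coordinates. If $\alpha=\infty$, $\Gamma_1$ is a union of faces.

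Put $V_{0h}=V_h\cap V_0$ and $K_h=V_h\cap K$. Let $R_h$ be the Galerkin projection for $a_\alpha$, on $V_0$ or on $b+V_0$, and let $y_{hf}=R_hy_f$. We use freely the usual interpolation and inverse estimates, in particular $\|v_h\|_\infty\le Ch^{-1/2}\|v_h\|_V$.

The discrete state $u_{hf}$ solves \eqref{S} with $K_h$ in place of $K$. Problem $(P_{h\alpha})$ is to minimize over $H$ the cost
\[
J_h(f)=\tfrac12\|u_{hf}\|^2+\tfrac M2\|f\|^2 .
\]
If $y_{hf}\ge0$, then $u_{hf}=y_{hf}$. So
\begin{equation}\label{QP}
J_h^c=\min\{J_h(f):\ y_{hf}\ge0\}
\end{equation}
is a strictly convex problem. It is the discretization of \cite{DH} for the state constrained problem.

\begin{lemma}\label{Lcut}
Let $\chi$ be smooth and $w,\phi\in V_h$. The constants below depend on $\|\chi\|_{C^2}$.

a) If the union $S$ of the elements that meet $\operatorname{supp}\nabla\chi$ does not meet $\partial\Omega$, then
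\[
|a_\alpha(I_h(\chi w),\phi)-a_\alpha(w,I_h(\chi\phi))|\le C\|w\|_{H^1(S)}\|\phi\|_S .
\]

b) Let the union $S$ of the elements that meet $\operatorname{supp}\chi$ not meet $\partial\Omega$. If $a(w,I_h(\chi^2w))=(f,I_h(\chi^2w))$, then $\|\chi\nabla w\|\le C(\|w\|_S+\|f\|_S)$.
\end{lemma}

\begin{proof}
These are the superapproximation arguments of \cite{NS,DGS}. Without $I_h$, the difference in a) equals $-(2\nabla\chi\cdot\nabla w+w\Delta\chi,\phi)$. The interpolation errors are handled by $\|\nabla(\chi w-I_h(\chi w))\|\le Ch\|w\|_{H^1(S)}$, the same bound for $\phi$, and $h\|\nabla\phi\|_S\le C\|\phi\|_S$.

For b), on each element $E$ we have $\|\nabla(\chi^2w-I_h(\chi^2w))\|_E\le Ch(\|\chi\nabla w\|_E+\|w\|_E)$ and $h\|\nabla w\|_E\le C\|w\|_E$. The usual proof of Caccioppoli's inequality then applies.
\end{proof}

\begin{lemma}\label{Lloc}
There is $k_0$ with the following property. Let $B=B_j$ have radius $r\ge k_0h$, and let $v\in C_c^2(B)$ satisfy $|D^2v|\le\kappa$. Then there is $v_h\in V_h$, supported in $4B$, such that
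\begin{gather}
\|v-v_h\|+h\|\nabla(v-v_h)\|\le Ch^2r^{n/2}\kappa,\qquad\|v-v_h\|_\infty\le Ch^2\log(r/h)\,\kappa,\label{l1}\\
|a(v-v_h,\phi)|\le C(h/r)^2r^{n/2}\kappa\,\|\phi\|_{4B}\qquad\forall\phi\in V_h.\label{l2}
\end{gather}
Likewise, if $v$ belongs to $V_0$ or $b+V_0$, vanishes outside $\operatorname{supp}\eta_0$ and has norm at most $C$ in $H^{1+s}$, there is $v_h\in V_h$ that vanishes on a fixed neighborhood of $\Lambda$, with $v-v_h\in V_0$ and
\begin{equation}\label{l3}
\|v-v_h\|+h^s\|v-v_h\|_V+h^{s+1/2}\|v-v_h\|_\infty+\sup_{\phi\in V_{0h}}\frac{|a_\alpha(v-v_h,\phi)|}{\|\phi\|}\le Ch^{2s}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $r=\kappa=1$. Let $w$ be the orthogonal projection of $v$, in $H^1(5B)$, onto the restrictions of $V_h$. The Neumann problem on a ball is $H^2$-regular, and functions in $H^2(5B)$ can be extended and then interpolated. So the Aubin--Nitsche argument gives
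\[
\|v-w\|_{5B}+h\|\nabla(v-w)\|_{5B}\le Ch^2 .
\]
The interior estimate of Schatz and Wahlbin \cite{SW} gives
\[
\|v-w\|_{L^\infty(4B)}\le C|\log h|\,\|v-I_hv\|_\infty+C\|v-w\|_{5B}\le Ch^2|\log h| .
\]
As $v=0$ outside $B$, Lemma \ref{Lcut} b) with $f=-w$ gives $\|w\|_{H^1(4B\setminus\frac32B)}\le Ch^2$.

Take $\chi\in C_c^\infty(3B)$ equal to one on $2B$, and put $v_h=I_h(\chi w)$. Then \eqref{l1} holds. Since
\[
a(w,I_h(\chi\phi))=a(v,\phi)+(v-w,I_h(\chi\phi)),
\]
Lemma \ref{Lcut} a) gives \eqref{l2}. For \eqref{l3}, argue in the same way with $w=R_hv$ and a fixed $\chi$ that vanishes near $\Lambda$ and equals one near $\operatorname{supp}\eta_0$. The maximum norm bound comes here from the inverse estimate.
\end{proof}

Call $j\ge1$ \emph{large} if $r_j\ge k_0h$, and put $\chi_h=\eta_0+\sum_{\rm large}\eta_j$. Then $\chi_h=0$ where $d\le h$, $\chi_h=1$ where $d\ge Ch$, and $|D^k\chi_h|\le Ch^{-k}$.

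\begin{theorem}\label{Trec}
Assume (H1), (H2) and, for some $0<\gamma<2$,
\begin{equation}\label{dec}
\|g\|_{\{d<t\}}\le Ct^\gamma\qquad\forall t>0 .
\end{equation}
Put $\varepsilon=h^\gamma+h^{2s}$ and $p_h=I_h(\chi_hp)\ge0$. There is $\tilde g\in H$ whose linear discrete state $\tilde u=y_{h\tilde g}$ satisfies $\tilde u\ge u/2$ at all nodes, and
\[
\|\tilde g-g\|+\|\tilde u-u\|+\|p_h-p\|+\|R_hp-p\|\le C\varepsilon,\qquad\int\tilde u\,d\mu\le C\varepsilon^2 .
\]
\end{theorem}

\begin{proof}
Let $u_*=(1-\chi_h)u$. Cover $\{d\le Ch\}$ by balls of radius comparable to $h$, centered on $\Lambda$, with bounded overlap. By \eqref{loc} and \eqref{dec},
\[
\|D^2u_*\|\le Ch^\gamma,\qquad\int I_hu_*\,d\mu\le C\sum h^2\kappa\cdot h^{n-2}\kappa\le Ch^{2\gamma}.
\]
Interpolation and the inverse estimate then give
\begin{equation}\label{near}
|a(u_*-I_hu_*,\phi)|\le Ch^\gamma\|\phi\|_{\{d\le Ch\}}\qquad\forall\phi\in V_h .
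\end{equation}

Let $v_0$ and $v_j$ ($j$ large) be the approximations of $\eta_0u$ and $\eta_ju$ given by Lemma \ref{Lloc}. Put $c_j=0$ if $\|\eta_ju-v_j\|_\infty\le(4N)^{-1}\inf_{4B_j}u$, and $c_j=\|\eta_ju-v_j\|_\infty$ otherwise. Take $0\le\tilde\eta_j\in C_c^\infty(5B_j)$ equal to one on $4B_j$, with $|D^k\tilde\eta_j|\le Cr_j^{-k}$, and define
\begin{equation}\label{ut}
\tilde u=I_hu_*+v_0+\sum_{\rm large}(v_j+c_jI_h\tilde\eta_j).
\end{equation}
The error $v_0-\eta_0u$ tends to zero uniformly and is supported where $u\ge c$. By the choice of $c_j$, it follows that $\tilde u\ge u/2$ at the nodes. On $\Lambda$ only $I_hu_*$ contributes, which gives the bound for $\int\tilde u\,d\mu$.

We have $|a(c_jI_h\tilde\eta_j,\phi)|\le Cc_jr_j^{n/2-2}\|\phi\|_{6B_j}$. By \eqref{kap}, \eqref{dec} and $\gamma<2$,
\begin{equation}\label{sum}
\sum_{\rm large}(h/r_j)^4\log^2(r_j/h)\,r_j^n\kappa_j^2\le C\sum_{k\ge1}2^{-4k}k^2(2^kh)^{2\gamma}\le Ch^{2\gamma}.
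\end{equation}
Adding all contributions, we get $\|\tilde u-u\|\le C\varepsilon$ and $|a_\alpha(\tilde u-u,\phi)|\le C\varepsilon\|\phi\|$ on $V_{0h}$. Define $\xi\in V_{0h}$ by
\begin{equation}\label{xi}
(\xi,\phi)=a_\alpha(\tilde u-u,\phi)\qquad\forall\phi\in V_{0h},
\end{equation}
and put $\tilde g=g+\xi$. Then $\tilde u=y_{h\tilde g}$ and $\|\xi\|\le C\varepsilon$.

Next, $\eta_0p\in H^{1+s}$, so its interpolation and Galerkin errors in $H$ are $O(h^{2s})$. For $p'=(1-\eta_0)p$ and $p_h'=I_h((\chi_h-\eta_0)p)$, the bounds \eqref{loc}, \eqref{kap} and \eqref{sum} give
\[
\|p'-p_h'\|+h\|\nabla(p'-p_h')\|\le Ch^\gamma .
\]
On a fixed interior subdomain, the local energy estimate of \cite{NS} bounds the $H^1$ norm of $Tf-R_hTf$ by $C(h+h^{2s})\|f\|\le Ch\|f\|$. Hence
\[
(p'-R_hp',f)=a_\alpha(p'-p_h',Tf-R_hTf)\le Ch^\gamma\|f\|\qquad\forall f\in H. \qedhere
\]
\end{proof}

In the continuous problem, the multiplier of \eqref{S} is bounded pointwise by $|f|$. The next theorem is a discrete version of this fact that holds on any quasi-uniform mesh. Define
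\[
\Mh f(x)=\Big(h^{-n}\int_\Omega f(y)^2\,(1+|x-y|/h)^{-n-4}\,dy\Big)^{1/2}.
\]

\begin{theorem}\label{Tmul}
Let $D\Subset\Omega$, $f\in H$, $v_h=u_{hf}$ and $\lambda_i=a_\alpha(v_h,\phi_i)-(f,\phi_i)-L(\phi_i)$. At every node $x_i\in D$,
\[
0\le\lambda_i\le Ch^n\big(\Mh f(x_i)+h^2\|v_h\|_\infty\big).
\]
\end{theorem}

\begin{proof}
We have $\lambda_i\ge0$ and $\lambda_iv_h(x_i)=0$, so we may suppose that $v_h(x_i)=0$. Take $x_i$ as the origin and put $\Phi(R)=\sup_{B_R}v_h$. We claim that there are $k_1\ge1$ and $C$ such that
\begin{equation}\label{gr}
\Phi(R)\le8^{-5}\Phi(8R)+CR^{2-n/2}\|f\|_{B_{8R}}\qquad\text{if }R\ge k_1h,\ B_{9R}\subset\Omega .
\end{equation}
If not, rescaling gives a sequence with $R=1$, $h\to0$, $\|f\|_{B_8}\to0$, $\Phi(8)=1$ and $\Phi(1)\ge8^{-5}$. By complementarity, Lemma \ref{Lcut} b) applies, so $v_h$ is bounded in $H^1(B_7)$. We show that a subsequence converges uniformly in $B_3$.

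Take $0\le\chi\in C_c^\infty(B_5)$ equal to one on $B_4$, and put $w_h=I_h(\chi v_h)\ge0$. By Lemma \ref{Lcut} a), there is $F$, supported in $B_6$ and bounded in $L^2$, with
\[
a(w_h,\phi)=(F,\phi)+\sum_l\lambda_l\chi(x_l)\phi(x_l)\qquad\forall\phi\in V_h .
\]
The last sum vanishes for $\phi=w_h$ and is nonnegative for $\phi\ge0$. Let $w\in H_0^1(B_8)$ solve the continuous problem with zero obstacle and load $F$. It is bounded in $H^2(B_8)$ \cite{KS}. Let $\chi'\in C_c^\infty(B_7)$ equal one on $B_6$. The two variational inequalities give, as in \cite{Fa},
\[
\|\nabla(w-w_h)\|^2\le(F,w-I_hw)+a(w_h,\chi'(I_hw-w))\le Ch\|\nabla(w-w_h)\|+Ch^2 .
\]
In the last step we wrote $w_h=(w_h-w)+w$ and integrated the second part by parts. The inverse estimate gives $|w-v_h|\le Ch^{1/2}$ in $B_3$. As $w$ is bounded in $C^{1/2}$, a subsequence of $v_h$ converges uniformly there.

The limit is nonnegative and vanishes at the origin. It is superharmonic, because $\lambda_l\ge0$ and $f\to0$. So it is zero in $B_3$, which contradicts $\Phi(1)\ge8^{-5}$. This proves \eqref{gr}.

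For $R\ge h$ we have $R^{2-n/2}\|f\|_{B_{8R}}\le Ch^2(R/h)^4\Mh f(0)$. Iterating \eqref{gr} from $R=k_1h$ up to a fixed radius, we get
\[
\Phi(h)\le Ch^2\Mh f(0)\sum_{k\ge0}8^{-5k}8^{4k}+Ch^5\|v_h\|_\infty .
\]
The theorem follows, since $\lambda_i\le Ch^{n-2}\Phi(h)+Ch^{n/2}\|f\|_{B_h}$.
\end{proof}

\section{Results of Convergence}

\subsection{Order of convergence of the controls}

\begin{theorem}\label{Tcon}
Assume (H1), (H2) and \eqref{dec}. Let $g_h\in H$ satisfy $J_h(g_h)\le J_h^c$, and put $u_h=u_{hg_h}$. This includes every solution of $(P_{h\alpha})$ and the solution of \eqref{QP}. Then
\begin{equation}\label{main}
\|g-g_h\|+\|u-u_h\|\le C(h^\gamma+h^{2s}).
\end{equation}
If $\Lambda$ is the closure of a Lipschitz open set, then \eqref{dec} holds with $\gamma=3/2$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniform convergence.} By Theorem \ref{Trec}, $J_h(g_h)\le J_h(\tilde g)\to J(g)$. We use the compactness argument of \cite[Theorem 3.2]{OT}. Along a subsequence $g_h\rightharpoonup g^*$, the states converge in $H$ to $u_{g^*}$, and $J(g^*)\le J(g)$. So $g^*=g$, the norms converge, and $g_h\to g$ in $H$.

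Let $\bar u=u_{g_h}$ be the continuous state. Since $\bar u\ge y_{g_h}$ and $y_{g_h}\to u$ uniformly, \eqref{LS} applies to $\bar u$. Thus $\bar u$ is bounded in $H^{1+s}$ and tends to $u$ uniformly. Falk's estimate \cite{Fa},
\[
\|\bar u-u_h\|_V^2\le C\|\bar u-I_h\bar u\|_V^2+C\|g_h\|\,\|\bar u-I_h\bar u\|\le Ch^{2s},
\]
and the inverse estimate show that $u_h\to u$ uniformly. In particular, the \emph{active} nodes, where $u_h=0$, lie in any given neighborhood of $\Lambda$ for small $h$.

\emph{Step 2: the multiplier.} Let $\lambda_i$ be the multipliers of $u_h$, and put $|\lambda|^2=h^{-n}\sum\lambda_i^2$. Let $x\in\Omega^+$ be near $\Lambda$, with $d=d(x)$. There $p\ge0$, $-\Delta p=u$, and $u\ge0$ is subharmonic. The mean value inequality for $u$ and Green's representation of $p$ in $B_d(x)$ give $d^2\sup_{B_{d/2}(x)}u\le Cp(x)$. By Harnack's inequality, $p\le Cp(x)$ in $B_{d/4}(x)$.

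At an active node we therefore have $\Mh p(x_i)\le Cp_h(x_i)+\beta_i$, where
\[
\beta_i^2=h^{-n}\int_{\{d(y)\le C(h+|x_i-y|)\}}p(y)^2(1+|x_i-y|/h)^{-n-4}\,dy .
\]
Indeed, if $\chi_h(x_i)\ne1$, every $y$ belongs to the domain of integration. Otherwise $p_h(x_i)=p(x_i)$, and every $y\notin B_{d/4}(x_i)$ belongs to it. Summing over the nodes and using \eqref{dec}, we get
\[
h^n\sum\beta_i^2\le C\int_\Omega p^2(1+d/h)^{-4}\le Ch^{2\gamma}.
\]
Also $h^n\sum\Mh f(x_i)^2\le C\|f\|^2$ for all $f\in H$. Theorem \ref{Tmul} and the Cauchy--Schwarz inequality now give
\[
|\lambda|^2\le C\sum\lambda_i\big(\Mh(g_h-g)(x_i)+p_h(x_i)+\beta_i+h^2\big)\le C|\lambda|\big(\|g_h-g\|+\varepsilon\big)+C\sum\lambda_ip_h(x_i).
\]
Put $\delta=g_h-\tilde g$, $e_h=u_h-\tilde u$ and
\[
X^2=\|e_h\|^2+\|\delta\|^2+\int u_h\,d\mu+\sum\lambda_ip_h(x_i).
\]
All four terms are nonnegative, and we have shown that
\begin{equation}\label{lam}
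|\lambda|\le C(X+\varepsilon).
\end{equation}

\emph{Step 3: comparison of the costs.} The inequality $J_h(g_h)\le J_h(\tilde g)$ reads
\[
\tfrac12\|e_h\|^2+\tfrac M2\|\delta\|^2+(\tilde u,e_h)+M(\tilde g,\delta)\le0 .
\]
For $\phi\in V_{0h}$ we have $a_\alpha(e_h,\phi)=(\delta,\phi)+\sum\lambda_i\phi(x_i)$. So \eqref{adj} gives
\[
(u,e_h)=(\delta,R_hp)+\sum\lambda_i(R_hp)(x_i)+\int(u_h-\tilde u)\,d\mu .
\]
Replace $\tilde u$ by $u$, $M\tilde g$ by $-p$, and $R_hp$ by $p$ or $p_h$. By Theorem \ref{Trec} and the bound $|\sum\lambda_i\phi(x_i)|\le C|\lambda|\|\phi\|$, we obtain $X^2\le C\varepsilon(\varepsilon+X+|\lambda|)$. With \eqref{lam}, this gives
\begin{equation}\label{X}
X+|\lambda|\le C\varepsilon,
\end{equation}
and \eqref{main} follows.

\emph{Step 4: Lipschitz sets.} If $\Lambda$ is the closure of a Lipschitz open set, then $p$ has zero trace on $\F$, and $\Delta p$ is bounded in $\Omega^+$. Subtract a Newtonian potential and apply the $L^2$ regularity estimate for the Dirichlet problem in Lipschitz domains \cite{JK}. It says that the nontangential maximal function of $\nabla p$ belongs to $L^2(\F)$. Integration along segments transversal to $\F$ gives $\|p\|^2_{\{d<t\}}\le Ct^3$.
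\end{proof}

\subsection{Order of convergence of the states and of the coincidence sets}

Define the discrete coincidence set and the truncated state by
\[
\Lambda_h=\{x\in\Omega:\ u_h(x)\le h,\ |g_h(x)|\le h\},\qquad u_h^*=u_h\chi_{\Omega\setminus\Lambda_h}.
\]

\begin{theorem}\label{Tsta}
Assume (H1) with $s=1$ and (H2), and let $\Lambda$ be the closure of an open set of class $C^{2,1/2}$. Let $g_h$ be the solution of \eqref{QP}, or a local minimizer of $J_h$ with $J_h(g_h)\le J_h^c$. Then
\begin{equation}\label{rates}
\|g-g_h\|\le Ch^{3/2},\qquad\|u-u_h\|_{\Omega^+}+\|u-u_h^*\|\le Ch^2,\qquad|\Lambda\triangle\Lambda_h|\le Ch .
\end{equation}
If at least $c_0h^{1-n}$ elements contain a ball of radius $c_0h$ centered on $\F$, for a fixed $c_0>0$, then also $\|g-g_h\|\ge ch^{3/2}$.
\end{theorem}

The last condition says that the mesh is not fitted to $\F$. By averaging, some translate of any uniform mesh satisfies it.

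\begin{proof}
The first estimate is Theorem \ref{Tcon}. By Schauder estimates and Hopf's lemma, $p$ is $C^{2,1/2}$ up to $\F$ from $\Omega^+$, and $|\nabla p|>0$ on $\F$. Moreover $\mu$ is the surface measure of $\F$ with density $|\nabla p|$. The second derivatives of $u$ are locally in $H^1$, vanish on $\Lambda$, and solve $M\Delta u_{ij}=p_{ij}$ in $\Omega^+$. So $u$ is $C^4$ up to $\F$, and near $\Lambda$
\begin{equation}\label{cub}
cd\le p\le Cd,\qquad cd^3\le u\le Cd^3 .
\end{equation}
Thus $\kappa_j\le Cr_j$, and $c_j=0$ in \eqref{ut} unless $r_j\le Ch$. It follows that $\|\tilde u-u\|\le Ch^2$, and that near $\Lambda$ we have $\tilde u\le C(d+h)^3$ and $|\tilde u-u|\le Ch^2|\log h|$.

The discrete state depends only on the $L^2$ projection of the control onto $V_{0h}$. Hence $g_h\in V_{0h}$. On each ball in the last hypothesis, $g_h$ is affine while $\nabla g$ has a jump bounded below. This gives the lower bound.

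\emph{Step 1: the error near $\F$.} For each active node choose an element that contains it, and an affine function $\psi_i$ on that element, extended by zero, with $(\psi_i,\phi)=\phi(x_i)$ on $V_h$. Put $\lambda^*=\sum\lambda_i\psi_i$ and $e=T(\delta+\lambda^*)$. Then $e_h=R_he$, and \eqref{X} gives
\begin{equation}\label{eb}
\|\lambda^*\|+\|e\|_{H^2}+\|e_h\|_\infty+h^{-2}\|e-e_h\|\le Ch^{3/2}.
\end{equation}
So the measure $\mathfrak m=(|D^2e|^2+h^{-4}|e-e_h|^2)\,dx+u_h\,d\mu$ has total mass at most $Ch^3$.

Consider balls centered at a point of $\F$, let $t\ge h$ be small, and put
\[
\omega=t^{2-n/2}\mathfrak m(B_{3t})^{1/2}+t^{1-n}\mathfrak m(B_{3t}).
\]
By the Sobolev, Poincar\'e and inverse inequalities, there is an affine function $\ell$ with
\[
\sup_{B_{2t}}\big(|e-\ell|+|e_h-\ell|\big)+t^{1-n/2}\|\nabla(e-\ell)\|_{B_{2t}}\le C\omega .
\]
There is also $x'\in\F\cap B_t$ with $u_h(x')\le C\omega$, so $|\ell(x')|\le C(\omega+h^3)$. For $h\le\rho\le t$, the inequality $e_h\ge-\tilde u$ gives $\ell\ge-C(\omega+\rho^3)$ on $B_\rho(x')$. This bounds the slope of $\ell$, and therefore
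\begin{equation}\label{ell}
|\ell|\le C(t/\rho)(\omega+\rho^3)\quad\text{in }B_{2t}.
\end{equation}
We draw two consequences.

First take $\rho=t=Ch$ and cover the strip $S_h=\Omega^+\cap\{\chi_h\neq1\}$ by $O(h^{1-n})$ such balls with bounded overlap. Their values of $\omega$ add up to at most $Ch^{4-n}$. Hence
\begin{equation}\label{strip}
\int_{S_h}\big(h^{-2}|e|+h^{-1}|\nabla e|+|D^2e|\big)\le Ch^{n-2}\sum(\omega+h^3)\le Ch^2 .
\end{equation}

Second, call a large $j$ \emph{bad} if $4B_j$ contains an active node. Use the center $z_j$ and $t=30r_j$. At that node $e_h=-\tilde u\le-ct^3$, by \eqref{cub}. Take $\rho=\theta t$ in \eqref{ell}, with $\theta$ small and fixed. If $t\ge h/\theta$, we find $\omega\ge ct^3$, and hence $\mathfrak m(B_{3t}(z_j))\ge ct^{n+2}$. Vitali's covering lemma bounds the sum of $r_j^{n+2}$ over these $j$ by $Ch^3$. The remaining large balls lie in a strip of width $Ch$. Thus
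\begin{equation}\label{bad}
\sum_{\rm bad}r_j^{n+2}\le Ch^3,\qquad\sum_{\rm bad}r_j^n\le Ch,\qquad|\Omega^+\cap\operatorname{supp}\lambda^*|\le Ch .
\end{equation}

\emph{Step 2: the dual problem.} Let $f$ be supported in $\Omega^+$, with $\|f\|=1$. Put $W=\{v\in T(H):v=0\text{ on }\Lambda\}$, and let $z\in W$ solve
\begin{equation}\label{dual}
M(\Delta z,\Delta v)+(z,v)=(f,v)\qquad\forall v\in W .
\end{equation}
This is a plate problem clamped on $\F$. Its load $f-z$ is the Laplacian of a function in $H^2\subset C^{1/2}$. So the Schauder estimates for equations in divergence form \cite{ADN} bound $z$ in $C^{2,1/2}$ up to $\F$. Away from $\Lambda$, $\zeta=-\Delta z$ agrees with a function of $T(H)$. Hence $\zeta$ is bounded in $C^{1/2}(\overline{\Omega^+})$, and $\zeta=0$ in $\Lambda$.

Let $z_h$ be the sum of the approximations of Lemma \ref{Lloc} for $\eta_0z$ and for $\eta_jz$, over the large $j$ that are not bad. Then $z_h$ vanishes on $\{d\le h\}$ and at all active nodes. The omitted part of $z$ has bounded second derivatives and gradient $O(d)$. By \eqref{bad}, its support has measure $O(h)$ and its $V$ norm is $O(h^{3/2})$. Since $\sum_{\rm large}(h/r_j)^4r_j^n\le Ch$, we obtain
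\begin{equation}\label{zh}
\|z-z_h\|_V\le Ch,\qquad\|\nabla(z-z_h)\|_{\{d\le h\}}\le Ch^{3/2},\qquad|a_\alpha(z-z_h,\phi)|\le Ch^{1/2}\|\phi\|
\end{equation}
for $\phi\in V_{0h}$.

Let $f_h\in V_{0h}$ represent the functional $a_\alpha(z_h,\cdot)$. For small $|t|$, $u_h+tz_h$ is the state of $g_h+tf_h$, with the same multipliers. Optimality gives $(u_h,z_h)+Ma_\alpha(g_h,z_h)=0$. By \eqref{adj}, the same identity holds for $u$ and $g$. Therefore
\[
(u_h-u,z)+M(g_h-g,\zeta)=(u_h-u,z-z_h)+Ma_\alpha(g_h-g,z-z_h).
\]
Write $g_h-g=(g_h-I_hg)+(I_hg-g)$. The first part has $L^2$ norm $O(h^{3/2})$. The second has $H^1$ norm $O(h^{1/2})$ on the elements that meet $\F$, and $O(h)$ on the others. So \eqref{zh} yields
\begin{equation}\label{orth}
|(u_h-u,z)+M(g_h-g,\zeta)|\le Ch^2 .
\end{equation}

\emph{Step 3: the state.} Take $v=\chi_he$ in \eqref{dual}. By \eqref{strip} and \eqref{eb}, removing $\chi_h$ changes each term by $O(h^2)$. Also $-\Delta e=g_h-g-\xi+\lambda^*$ and $\|e-(u_h-u)\|\le Ch^2$. With \eqref{orth},
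\[
|(f,u_h-u)|\le Ch^2+M|(\zeta,\lambda^*)|+M|(\zeta,\xi)| .
\]
By \eqref{eb} and \eqref{bad}, $|(\zeta,\lambda^*)|\le Ch^{3/2}h^{1/2}$.

For the last term let $\zeta_h=I_h(\chi_h\zeta)$, so that $\|\zeta-\zeta_h\|\le Ch^{1/2}$. By \eqref{xi}, $(\zeta,\xi)=a_\alpha(\tilde u-u,\zeta_h)+O(h^2)$. We examine the pieces of \eqref{ut}.
\begin{itemize}
\item The piece $v_0$ contributes $O(h^2)$, by \eqref{l3}.
\item The piece $I_hu_*$ and those with $r_j\le Ch$ contribute at most $Ch^{3/2}\|\zeta_h\|_{\{d\le Ch\}}\le Ch^2$, by \eqref{near} and \eqref{sum}.
\item For the other pieces $c_j=0$, and we may subtract a constant from $\zeta_h$ in \eqref{l2}. As $\zeta\in C^{1/2}$, they contribute at most $Ch^2\sum r_j^{n-1/2}\le Ch^2$.
\end{itemize}
This proves $\|u-u_h\|_{\Omega^+}\le Ch^2$.

\emph{Step 4: the coincidence set.} By uniform convergence, $\Lambda_h$ lies near $\Lambda$, where $|u_h-u|\le Ch^{3/2}$. On $\Lambda\setminus\Lambda_h$ we thus have $|g_h-g|>h$. So this set has measure at most $Ch$, and the integral of $u_h^2$ over it is at most $Ch^4$.

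On $\Lambda_h\setminus\Lambda$, \eqref{cub} shows that $d\le Ch$ or $|g_h-g|\ge cd$. So this set has measure at most $Ch$, and the integral of $d^2$ over it is at most $Ch^3$. On it we also have $d^3\le Cu\le Ch$. The integral of $u^2\le Cd^6$ is therefore at most $Ch^{4/3}h^3$. This completes \eqref{rates}.
\end{proof}

\subsection{Verification of the hypotheses when $M$ is small}

\begin{theorem}\label{Tsmall}
Let $\partial\Omega$ be of class $C^\infty$ and $\Gamma_2=\emptyset$. There is $M_0>0$, depending only on $\Omega$, such that for $0<M\le M_0$, $b>0$ and $0<\alpha\le\infty$ all hypotheses on $(P_\alpha)$ in Theorem \ref{Tsta} hold. In particular \eqref{rates} holds for every solution of $(P_{h\alpha})$, on every quasi-uniform family of meshes.
\end{theorem}

We need an improvement of flatness. It follows the scheme of Aleksanyan \cite{Al}, with a growth condition in place of her assumption of nontangential accessibility.

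\begin{lemma}\label{Lflat}
Given $c_0>0$, there are $\theta\in(0,1/4)$, $\bar\eta>0$ and $C$ with the following property. Let $0\le v\in H^2(B_1)$ satisfy $\Delta^2v=\nu-f$, where $\nu\ge0$ is a measure with $v\nu=0$. Suppose that $0\in\partial\{v>0\}$ and that
\begin{equation}\label{nd}
\sup_{B_r(x)}v\ge c_0r^3\qquad\text{whenever }x\in\overline{\{v>0\}},\ B_r(x)\subset B_1 .
\end{equation}
Let $\ell$ be affine, with $|\ell(0)|\le1$ and $1/2\le|\nabla\ell|\le2$. If $\|v-\ell_+^3\|_{B_1}\le\eta$ and $|f|\le\eta\le\bar\eta$, there is an affine $\ell'$ with
\[
\sup_{B_1}|\ell'-\ell|\le C\eta,\qquad|\ell'(0)|\le\theta,\qquad\theta^{-n/2}\|v-(\ell')_+^3\|_{B_\theta}\le\eta\,\theta^{15/4}.
\]
\end{lemma}

\begin{proof}
Consider a sequence with $\eta\to0$ and $\ell\to\ell_0$, and put $\varphi=(v-\ell_+^3)/\eta$. The measure $\Delta^2\ell_+^3$ is nonnegative and supported on $\{\ell=0\}$. Hence $\varphi\Delta^2\varphi\le|\varphi|$, and testing with a cut-off function bounds $\varphi$ in $H^2(B_{3/4})$. A subsequence converges uniformly to some $\varphi_0$.

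By $v(0)=0$ and \eqref{nd}, $\ell_0(0)=0$. By \eqref{nd} again, $\varphi_0=0$ in $B_{1/2}\cap\{\ell_0<0\}$. In $\{\ell_0>0\}$ we have $|\Delta^2\varphi_0|\le1$. So $\varphi_0$ is clamped on a hyperplane, and the $W^{4,r}$ estimates of \cite{ADN} give a universal $C^{3,7/8}$ bound up to it. Its Taylor polynomial of degree three has the form $3\ell_0^2\ell_1$, with $\ell_1$ affine and bounded.

For $\ell'=\ell+\eta\ell_1$, the quotient $(v-(\ell')_+^3)/\eta$ tends to $\varphi_0-3(\ell_0)_+^2\ell_1=O(|x|^{31/8})$. Fix $\theta$ so small that $C\theta^{31/8}<\theta^{15/4}$. Then no sequence with $\eta\to0$ can violate the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsmall}]
Hypothesis (H1) holds with $s=1$. Since $b>0$ and $\Gamma_2=\emptyset$, the penalization proof of \eqref{LS} applies up to the boundary, without (H2). The proof of Lemma \ref{Lopt} then shows that $u$ minimizes $\int M(\Delta u)^2+u^2$ among the nonnegative $H^2$ functions that satisfy the boundary condition. It also shows that $\Delta u\ge0$ is locally bounded and locally in $H^1$.

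Dilate $\Omega$ by the factor $1/m$, where $m=(4M)^{1/4}$. The functional becomes a multiple of $\int(\Delta u)^2+4u^2$, and $\alpha$ becomes $\alpha m$. Let $\varrho$ be the distance to the dilated boundary.

\emph{Step 1: the boundary layer.} Let $w(t)=\cosh t\sin t-\sinh t\cos t$ for $t>0$, and $w=0$ for $t\le0$. Then $w=\frac23t_+^3+O(t^7)$, and $w''''+4w$ is four times the Dirac mass at zero. Let $t_0\in[\pi/2,\pi)$ be the first positive zero of $w'''+\alpha mw''$, or of $w''$ if $\alpha=\infty$. Put $U_1=w(t_0-\varrho)$ and $U_2=w''(t_0-\varrho)$.

Multiply $u$ by a positive constant so that $v=u-U_1$ satisfies the homogeneous boundary condition. The function $U_2$ satisfies that condition too. Moreover $\Delta U_1=U_2+O(m)$, and $\Delta U_2+4U_1$ is a positive measure on $\{\varrho=t_0\}$ plus $O(m)$.

Fix a point $x_0$ and a smooth function $\vartheta$, equal to the identity near zero and vanishing on $[1,\infty)$. For small $k>0$ let
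\[
\omega=\exp\Big(-k\sqrt{1+|x-\vartheta(\varrho)\nabla\varrho-x_0|^2}\,\Big).
\]
Then $\partial_n\omega=0$ and $|\nabla\omega|+|D^2\omega|\le Ck\omega$. The function $u-\omega v$ is admissible, and $v\ge0$ on $\{\varrho=t_0\}$. Hence
\[
\int\Delta u\,\Delta(\omega v)+4u\omega v\le0,\qquad\int U_2\Delta(\omega v)+4U_1\omega v\ge-Cm\int\omega|v| .
\]
Subtract these, and use $\int\omega|\nabla v|^2\le C\int\omega(v^2+(\Delta v)^2)$. For $k$ small and fixed we get $\int\omega(v^2+(\Delta v)^2)\le Cm^2$. The local maximum estimate, whose constant does not depend on the nonnegative Robin coefficient, gives
\begin{equation}\label{layer}
\|u-U_1\|_\infty\le Cm .
\end{equation}
In particular, $u$ is bounded away from zero near the boundary.

\emph{Step 2: cubic growth.} In $\{u>0\}$ put $\sigma=\Delta(u^{2/3})$ and $\mathcal A=\Delta+\frac43u^{-1}\nabla u\cdot\nabla$. Direct differentiation gives
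\begin{equation}\label{id}
\mathcal A\sigma=\tfrac23u^{-1/3}\Delta^2u-2(\Delta u^{1/3})^2-4|D^2u^{1/3}|^2 .
\end{equation}
Integrated identities of this kind are familiar for the thin film equation \cite{DGG}. Put $P=\Delta u/u\ge0$ and $G=|\nabla u|^2/u^2$. Since $\Delta^2u=-4u$,
\[
\sigma=\tfrac23u^{2/3}(P-\tfrac13G),\qquad\mathcal A\sigma\le-\tfrac29u^{2/3}(P-\tfrac23G)^2,
\]
and also $\mathcal Au^{-1/2}\le\frac1{12}Gu^{-1/2}$ and $\mathcal Au^{-1/3}\le0$.

Fix a small $t_1>0$ with $(w^{2/3})''(t_1)>0$, and let $D=\{\varrho>t_0-t_1\}$. By \eqref{layer} and interior estimates, $\sigma\ge c_1>0$ on $\partial D$ for small $m$, with $c_1$ universal. As $u$ is nonnegative and locally $C^{1,3/4}$, we have $|\nabla u|\le Cu^{3/7}$ and $\sigma\ge-Cu^{-10/21}$ in $D\cap\{u>0\}$. So, for any $\epsilon>0$, $\sigma+\epsilon u^{-1/2}\to+\infty$ at the free boundary.

Suppose that this function has a negative minimum in $D\cap\{u>0\}$. At that point $P<G/3$ and $\epsilon u^{-1/2}<\frac29u^{2/3}G$. Then
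\[
\mathcal A(\sigma+\epsilon u^{-1/2})\le\big(-\tfrac2{81}+\tfrac1{54}\big)u^{2/3}G^2<0,
\]
which is impossible. Hence $\sigma\ge0$. Now $\sigma+\epsilon u^{-1/3}$ is a supersolution that tends to $+\infty$ at the free boundary. Letting $\epsilon\to0$ in the minimum principle, we obtain $\sigma\ge c_1$ in $D\cap\{u>0\}$.

As in \cite{Ca}, the maximum principle for $u^{2/3}-c_1|\cdot-x|^2/(2n)$ gives \eqref{nd} for all balls in $D$, with a universal $c_0$. Together with \eqref{layer}, this shows that $u=0$ in $\{\varrho\ge t_0+o(1)\}$ and $u>0$ in $\{\varrho\le t_0-o(1)\}$ as $m\to0$.

\emph{Step 3: $C^{1,3/4}$ regularity.} Fix $\eta>0$ small, then $r_0$ small, then $m$ small. For each free boundary point $z$, the function $r_0^{-3}u(z+r_0x)$ satisfies the hypotheses of Lemma \ref{Lflat} with $\ell=-(2/3)^{1/3}\nabla\varrho(z)\cdot x$. We iterate the lemma. At each step $f$ is multiplied by $\theta$ and $\eta$ by $\theta^{3/4}$. We obtain an affine $\ell_z$, vanishing at $z$, with $|\nabla\ell_z-\nabla\ell|\le C\eta$ and
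\[
r^{-n/2}\|u-(\ell_z)_+^3\|_{B_r(z)}\le C\eta\,r^3(r/r_0)^{3/4}\qquad(r\le r_0).
\]
Comparing this bound at two points at distance $r\le r_0/4$, we get
\[
|\nabla\ell_z-\nabla\ell_{z'}|+r^{-1}|\ell_z(z')|\le C\eta(r/r_0)^{3/4}.
\]
So the free boundary lies locally in a $C^{1,3/4}$ graph over $\{\varrho=t_0\}$. By Step 2 it meets every normal segment. It is therefore the whole graph, with $u>0$ on one side and $u=0$ on the other.

The functions $\Delta u$ and $u_{ij}$ have zero trace on this graph. Apply the $C^{1,3/4}$ boundary estimate \cite[\S8.11]{GT} to $\Delta u$, and then to $\Delta u_{ij}=\partial_i(\partial_j\Delta u)$. It follows that $u$ is $C^{3,3/4}$ up to the free boundary from the positive side.

\emph{Step 4: $C^{2,1/2}$ regularity.} Take $z=0$ and coordinates in which $\ell_z$ is a positive multiple of $x_n$. Let $x_n=\psi(x')$ be the free boundary. In $\{u>0\}$ put $Z=x_n\Delta u-2\partial_nu$. Then $\Delta Z=-4x_nu=O(|x|^4)$, and on the free boundary
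\begin{equation}\label{Z}
Z=0,\qquad\partial_nZ=\psi\,\partial_n\Delta u .
\end{equation}
The expression defining $Z$ vanishes for $u=x_n^3$. So on $B_r$ we have $|\nabla Z|+r^{3/4}[\nabla Z]_{C^{3/4}}\le Cr^{7/4}$.

Put $\tilde Z(y)=Z(y',y_n+\psi(y'))$. Since $|\nabla\psi|\le C|y'|^{3/4}$, this function vanishes on $\{y_n=0\}$ and satisfies
\[
\Delta\tilde Z=\operatorname{div}F+O(|y|^4),\qquad|F|+r^{3/4}[F]_{C^{3/4}}\le Cr^{5/2}\ \text{ on }B_r^+ .
\]
Odd reflection and the pointwise estimates of \cite{CZ} give a polynomial $Q$ of degree at most three with $|\tilde Z-Q|\le C|y|^{7/2}$. Scaled Schauder estimates then give $|\nabla(\tilde Z-Q)|\le C|y|^{5/2}$. The polynomial $Q$ is a homogeneous cubic, because $\tilde Z=O(|y|^{11/4})$.

Now use \eqref{Z} and $\partial_n\Delta u=6|\nabla\ell_z|^3+O(|x|^{3/4})$. We find that $\psi$ is a quadratic polynomial plus $O(|x'|^{5/2})$. The bounds are uniform in $z$, so the free boundary is of class $C^{2,1/2}$.
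\end{proof}

\section{Conclusion}

The table lists the orders obtained under (H1) and (H2), for each fixed $\alpha\in(0,\infty]$, on quasi-uniform meshes. They hold for every solution of $(P_{h\alpha})$ and for the solution of the convex problem \eqref{QP}.

\begin{center}
\begin{tabular}{l|c|c|c}
Hypothesis & Control & State & Coincidence set\\ \hline
Decay \eqref{dec} & $\min\{\gamma,2s\}$ & $\min\{\gamma,2s\}$ & --\\
Lipschitz set & $\min\{3/2,2s\}$ & $\min\{3/2,2s\}$ & --\\
$C^{2,1/2}$ set, $s=1$ & $3/2$ (sharp) & $2$ (for $u_h^*$) & $1$
\end{tabular}
\end{center}

For smooth $\Omega$, $\Gamma_2=\emptyset$ and $M\le M_0$, the last row holds with no further assumption on the solution.

We have not settled the uniqueness question of \cite{OT}. Theorem \ref{Tcon} shows that, under its hypotheses, all discrete optimal controls lie within $C(h^\gamma+h^{2s})$ of the solution of one strictly convex problem. We have not treated coincidence sets that reach $\partial\Omega$. Inside $\Lambda$, second order for the state is proved only after truncation.

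\end{document}
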